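# A Short Proof of Seidman's Nonconvergence Theorem for Least-Squares Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded, injective linear operator from a separable Hilbert space into a Hilbert space, with $A^{-1}$ unbounded. Given $x^*\neq0$, let $x_N$ minimize $\|Ax-Ax^*\|$ over the span of the first $N$ vectors of an orthonormal basis. It is shown that the basis can be chosen to make $\|x_N-x^*\|\to\infty$ as fast as desired. This contains Seidman's theorem, which gives an unbounded sequence when $A$ is compact and $x^*$ is not a finite combination of eigenvectors. The proof is short, uses no spectral theory, and rests on the orthogonality of the diagonals of a rhombus.

**Key Words.** Ill-posed problems, least squares, projection methods, exact data, divergence.

## 1. Introduction

Consider a linear equation

$$Ax=b^*,\qquad b^*:=Ax^*, \tag{1}$$

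whose solution $x^*$ is to be recovered. Throughout, $\mathfrak X$ and $\mathfrak Y$ are real or complex Hilbert spaces, and we make the following assumption.

**(H)** $\mathfrak X$ is separable, $A:\mathfrak X\to\mathfrak Y$ is bounded, linear, and injective, and $A^{-1}$ is unbounded on the range of $A$.

In particular, $\mathfrak X$ is infinite dimensional. The least-squares method takes increasing finite-dimensional subspaces $\mathfrak X_N$ with dense union, together with data $b_N\to b^*$, and defines $x_N$ as the unique solution of the problem

$$\text{minimize }\ \|Ax-b_N\|\quad\text{over }x\text{ in }\mathfrak X_N. \tag{2}$$

Seidman (Ref. 1) proved two negative results for compact $A$ with dense range.

(i) Whatever the subspaces, suitable data $b_N\to b^*$ give $\|x_N-x^*\|\to\infty$.

(ii) If $x^*$ is not a finite linear combination of eigenvectors of $A^*A$, then suitable subspaces, spanned by the initial segments of an orthonormal basis, make $\{x_N\}$ unbounded even for exact data $b_N=b^*$.

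The main result is (ii), which is Theorem 3.1 of Ref. 1. Its proof there reduces $A$ to self-adjoint form, reorders the eigenvectors recursively, rotates them in pairs, and estimates the solutions of the resulting normal equations. It is written out for the case in which no eigenvector coefficient of $x^*$ vanishes, and the divergence occurs along the odd indices. Seidman considered it likely that $x^*\ne0$ would suffice and that the whole sequence could be made to diverge, but expected heavier computations.

Our aim is a simpler proof of (ii). It takes one lemma and a recursion, and it also confirms both expectations: under (H), for every $x^*\neq0$, the errors can be made to exceed any given sequence at every index. From Ref. 1 we retain the ideas of building the basis two vectors at a time and of tilting a trial vector toward a direction on which $A$ is very small.

The closest later work is that of Spies and Temperini (Ref. 2), who obtained arbitrarily fast divergence for any prescribed nonzero right-hand side. In their result, the operator is constructed along with the subspaces, whereas in (ii) and below it is given. Seidman's explicit example, in which the operator is likewise constructed, is discussed in Refs. 3–5. For criteria ensuring convergence, see Refs. 3 and 5.

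Section 2 recalls (i) for completeness. Section 3, which is independent of it, contains the new proof.

## 2. Divergence with Perturbed Data

No novelty is claimed in this section. The argument is the second construction of Ref. 1, Section 2, with a free scale factor.

**Theorem 2.1.** Assume (H). Let $x^*\in\mathfrak X$, and let $\{\mathfrak X_N\}$ be increasing, nonzero, finite-dimensional subspaces with dense union. There are data $b_N\to b^*$ for which $\|x_N-x^*\|\to\infty$, and other data $b_N\to b^*$ for which $\|x_N-x^*\|\to1$. Whenever $b_N\to b^*$ and $\{x_N\}$ is bounded, $x_N\to x^*$ weakly.

**Proof.** Let $u_N$ minimize $\|Au\|$ over the unit sphere of $\mathfrak X_N$, and call the minimum $\sigma_N$. By (H) and density, $0<\sigma_N\to0$. Let $q_N$ be the orthogonal projection of $x^*$ on $\mathfrak X_N$, so that $q_N\to x^*$. The data $b_N:=A(q_N+t_Nu_N)$ give $x_N=q_N+t_Nu_N$, and they converge to $b^*$ if $t_N\sigma_N\to0$. Take $t_N=\sigma_N^{-1/2}$ for the first assertion and $t_N=1$ for the second.

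For any $b_N\to b^*$, we have $\|Ax_N-b_N\|\le\|Aq_N-b_N\|\to0$. Hence $\langle x_N-x^*,A^*y\rangle\to0$ for each $y\in\mathfrak Y$. The range of $A^*$ is dense because $A$ is injective, and the last assertion follows. ∎

## 3. Divergence with Exact Data

From now on, $b_N=b^*$. Put

$$(u,v):=\langle Au,Av\rangle,\qquad |u|:=\|Au\|.$$

Since $A$ is injective, $(\cdot,\cdot)$ is an inner product on $\mathfrak X$. We call $u,v$ *$A$-orthogonal* if $(u,v)=0$. For a finite-dimensional subspace $G$, let $\mathcal A(G)$ be the minimizer of $\|Ax-b^*\|=|x-x^*|$ over $G$. It is the unique $p\in G$ for which $x^*-p$ is $A$-orthogonal to $G$.

The mechanism is already visible with a single trial vector.

**Example 3.1.** Let $\{a_n\}$ be an orthonormal basis, let $Aa_n=a_n/n$, and let $x^*=a_1$. For $n\ge2$, put $z=\frac12(a_1+na_n)$. The vectors

$$Az=\tfrac12(a_1+a_n),\qquad b^*-Az=\tfrac12(a_1-a_n)$$

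are orthogonal. So $z$ is the least-squares solution on its own span, and $\|z\|>n/2$.

The same step can be taken from any finite-dimensional subspace that misses $x^*$.

**Lemma 3.1.** Assume (H). Let $G$ be a finite-dimensional subspace with $x^*\notin G$, and let $M>0$. Then there is a vector $z\notin G+\operatorname{sp}\{x^*\}$ such that

$$\mathcal A(G+\operatorname{sp}\{z\})=z,\qquad \|z-x^*\|>M.$$

**Proof.** Put $p:=\mathcal A(G)$, $r:=x^*-p\ne0$, and $E:=G+\operatorname{sp}\{x^*\}$. We first find $w$, $A$-orthogonal to $E$, with

$$|w|=|r|,\qquad \|w\|>2M+\|r\|. \tag{3}$$

As $A^{-1}$ is unbounded, there are $v_n$ with $|v_n|=|r|$ and $\|v_n\|\to\infty$. Write $v_n=u_n+w_n$, where $u_n\in E$ and $w_n$ is $A$-orthogonal to $E$. Then $|u_n|\le|r|$ and $|w_n|\le|r|$. The two norms are equivalent on the finite-dimensional space $E$, so $\|u_n\|$ is bounded and $\|w_n\|\to\infty$. For large $n$, multiplying $w_n$ by $|r|/|w_n|\ge1$ gives (3).

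Now set

$$z:=p+\tfrac12(r+w),\qquad\text{so that}\qquad x^*-z=\tfrac12(r-w). \tag{4}$$

Both $r$ and $w$ are $A$-orthogonal to $G$, and, since $(r,w)=0$,

$$(r-w,\,r+w)=|r|^2-|w|^2=0.$$

Thus $x^*-z$ is $A$-orthogonal to $G+\operatorname{sp}\{r+w\}=G+\operatorname{sp}\{z\}$, so $z$ is the minimizer on this space. By (3) and (4), $\|z-x^*\|>M$. Finally, $z\notin E$, because $p,r\in E$ and $w\notin E$. ∎

**Theorem 3.1.** Assume (H). Let $x^*\ne0$, and let $M_1,M_2,\ldots$ be any positive numbers. Then there is an orthonormal basis $\{e_n\}$ of $\mathfrak X$ such that $x_N:=\mathcal A(\operatorname{sp}\{e_1,\ldots,e_N\})$ satisfies

$$\|x_N-x^*\|>M_N\qquad\text{for every }N.$$

**Proof.** Let $B_1,B_2,\ldots$ be open balls forming a base for the norm topology of $\mathfrak X$. We choose vectors $y_1,z_1,y_2,z_2,\ldots$ recursively so that, together with $x^*$, they are linearly independent.

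At step $k$, the span of $x^*$ and the vectors already chosen is a proper subspace, so it contains no ball. Pick $y_k\in B_k$ outside it. Then

$$G_k:=\operatorname{sp}\{y_1,z_1,\ldots,y_{k-1},z_{k-1},y_k\}$$

does not contain $x^*$. Let $z_k$ be given by Lemma 3.1 with $G=G_k$ and $M=\max\{M_{2k-1},M_{2k}\}$. Since $z_k\notin G_k+\operatorname{sp}\{x^*\}$, independence is preserved.

Now list the vectors with each $z_k$ *ahead of* $y_k$,

$$z_1,\ y_1,\ z_2,\ y_2,\ \ldots,$$

and orthonormalize them in this order in the original inner product of $\mathfrak X$. The resulting sequence $\{e_n\}$ is a basis, because the $y_k$ are dense. Put $\mathfrak X_N:=\operatorname{sp}\{e_1,\ldots,e_N\}$.

The vector $z_k$ is the minimizer on $\mathfrak X_{2k}=G_k+\operatorname{sp}\{z_k\}$. It lies in the smaller space $\mathfrak X_{2k-1}$, so it is the minimizer there too. Hence

$$x_{2k-1}=x_{2k}=z_k,\qquad \|z_k-x^*\|>\max\{M_{2k-1},M_{2k}\}.\qquad ∎$$

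**Corollary 3.1** (Seidman's theorem). Let $A$ be a compact, injective linear operator with dense range between infinite-dimensional Hilbert spaces, and suppose that $x^*$ is not a finite linear combination of eigenvectors of $A^*A$. Then, for some orthonormal basis, the least-squares solutions $x_N$ with exact data are unbounded.

**Proof.** The range of the compact operator $A^*$ is separable and dense, so $\mathfrak X$ is separable. The operator $A$ maps an orthonormal sequence to a null sequence, so $A^{-1}$ is unbounded. Thus (H) holds. Since $x^*\ne0$, Theorem 3.1 applies with $M_N=N$. ∎

It is remarked in Ref. 1 that the errors at odd indices can also be given any limit in $[0,\infty]$. A small change in (4) gives this for the whole sequence.

**Theorem 3.2.** Assume (H). Let $x^*\ne0$, and let $c_1,c_2,\ldots$ be any positive numbers. Then, for some orthonormal basis, the least-squares solutions with exact data satisfy

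$$\|x_{2k-1}-x^*\|=\|x_{2k}-x^*\|=c_k\qquad\text{for every }k.$$

**Proof.** Take $p,r,w,E$ as in the proof of Lemma 3.1. For $0<t\le1$, put

$$z(t):=p+\frac{r+tw}{1+t^2},\qquad\text{so that}\qquad x^*-z(t)=\frac{t\,(tr-w)}{1+t^2}.$$

Since $(tr-w,\,r+tw)=0$, we again have $z(t)=\mathcal A(G+\operatorname{sp}\{z(t)\})$ and $z(t)\notin E$. The continuous function $\|z(t)-x^*\|$ tends to $0$ as $t\to0$ and exceeds $M$ at $t=1$, so it takes the value $M$. Lemma 3.1 therefore also holds with $\|z-x^*\|=M$. Use this version, with $M=c_k$, at step $k$ of the proof of Theorem 3.1. ∎

## 4. Discussion

Neither $x^*\neq0$ nor the unboundedness of $A^{-1}$ can be omitted from Theorem 3.1. If $x^*=0$, then every $x_N$ is $0$. If $A^{-1}$ is bounded, then

$$\|x_N-x^*\|\le\|A^{-1}\|\,\|A\|\operatorname{dist}(x^*,\mathfrak X_N)\to0.$$

So, for a bounded injective operator on a separable infinite-dimensional Hilbert space, exact data lead to divergence in some orthonormal basis if and only if the problem is ill posed and the solution is nonzero. No regularity of $x^*$ protects against this, not even being an eigenvector.

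The simplification comes from choosing the approximants first and the basis afterward. Formula (4) produces a vector that is itself the least-squares solution, so no normal equations have to be solved or estimated. Density is supplied separately by the $y_k$. Listing $z_k$ ahead of $y_k$ then carries the bound to the intermediate index at no cost.

The result also covers the Galerkin method mentioned in Ref. 1, footnote 3. Suppose that $A:\mathfrak X\to\mathfrak X$ satisfies (H) and is self-adjoint and positive. Requiring $Ax_N-b^*$ to be orthogonal to $\mathfrak X_N$ is the same as minimizing $\|A^{1/2}(x-x^*)\|$ over $\mathfrak X_N$. Since $A^{1/2}$ also satisfies (H), Theorems 3.1 and 3.2 hold for these approximants as well.

As in Ref. 1, the basis depends on both $A$ and $x^*$. Nothing is asserted about the particular form of basis tentatively proposed at the end of Section 3 of Ref. 1, or about any basis fixed in advance. For the latter, convergence has to be decided by criteria such as those of Refs. 3 and 5.
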